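# Amplification without Query Alignment and Exact Stability Thresholds for Query-Driven Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Query-derived Erase Direction (QED) can amplify a state perturbation although each transition is spectrally stable. The known construction uses strongly aligned queries. We determine how much amplification survives when this alignment is removed. For erase gate $\beta$, correction strength $\lambda$, and key dimension $d$, every query sequence admits keys whose growth exponent before decay is at least a constant times $\beta\lambda^2/d+\beta^3\lambda^4$. Orthonormal queries show that this order is optimal. For weak correction we find the sharp constant of each term, and the dimension-free term is $\frac{27}{32}(\frac{\beta}{2-\beta})^3\lambda^4$. Amplification persists even when both the keys and the queries cycle through orthonormal bases. The largest growth factor per token then tends, as $d\to\infty$, to the number $\mu>1$ for which the arithmetic–geometric mean of $\mu+1$ and $\mu-1$ equals $\beta\lambda$. We also derive an exact stability criterion for these cycles. Within the QED parameter range, all of them are stable up to dimension 236, and one amplifies in dimension 238.

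## 1 Introduction

Linear attention keeps its context in a matrix of fixed size [1]. The delta rule revises this matrix by erasing the content stored under the current key before writing a new value [2]. Gated DeltaNet adds decay [3], and Gated DeltaNet-2 (GDN-2) gates erasure and writing separately [4]. QED lets the query contribute to the erase vector through its component orthogonal to the key [5].

The last two updates are nonnormal and can enlarge the state. Wang [6] gives an exact one-step norm test and a periodic QED sequence with an expanding product. That sequence has orthonormal keys and strongly aligned queries. In the accompanying experiments, growth disappears when the query directions are randomized or reversed. For GDN-2, Zhang et al. [7] report training failures and obtain exponential growth by alternating a transition with its transpose. The remedies in [7, 8] control the norm of each step.

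In both constructions, the directions read by the correction are concentrated near one line. This suggests a different remedy: keep the update and spread the queries over many dimensions. A fixed unit state has mean squared overlap $1/d$ with an orthonormal basis, so one might expect the growth to vanish in a wide head. Can decorrelating the queries, or both the queries and the keys, remove amplification?

We show that it cannot. Suitable keys move the perturbation so that it follows any prescribed query sequence. This gives a growth exponent of order $\lambda^4$ in every dimension, and we prove a matching upper bound. When the keys are also orthonormal, the exponent drops to about $8e^{-\pi/(\beta\lambda)}$ in high dimension. We find its exact limit and the dimension at which it becomes positive.

The second part uses triangular truncation, whose connection with successive over-relaxation is due to Oswald [9]; see also [10]. Those papers treat positive semidefinite systems, where truncation slows an iteration that always converges. Here it decides whether the iteration is stable. The constant in our criterion is the Hadamard multiplier norm computed by Mathias [11].

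## 2 Model and Problem Formulation

### 2.1 The scalar-gate QED update

Let $k_t,q_t\in\mathbb R^d$ be unit keys and queries, with $d\ge2$. As in the constructions of [6], we use a constant decay $\alpha$, erase gate $\beta$, and correction strength $\lambda$. Two runs with the same inputs differ by a matrix whose columns evolve under $\alpha R(k_t,q_t)$, where

$$R(k,q)=I-\beta k\left(k+\lambda q^\perp\right)^{\mathrm T},\qquad q^\perp=(I-kk^{\mathrm T})q. \tag{1}$$

The eigenvalues of $R(k,q)$ are $1$ and $1-\beta$. Throughout,

$$0<\beta\le1,\qquad 0<\lambda\le\tfrac14,\qquad h=\frac{2-\beta}{\beta}.$$

This is the QED parameter range with its upper endpoints included. Note that $1\le1/\beta\le h<2/\beta$. Norms without a subscript are Euclidean or spectral, and constants in $O(\cdot)$ are absolute.

### 2.2 Growth exponents

We factor out the decay and write

$$P_T=R(k_T,q_T)\cdots R(k_1,q_1),\qquad \gamma(k,q)=\liminf_{T\to\infty}\frac1T\log\|P_T\|.$$

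The full product $\alpha^TP_T$ grows exponentially when $\log(1/\alpha)<\gamma(k,q)$. All our upper bounds also hold for the limit superior. The growth that no choice of queries can prevent is

$$\Gamma_d=\inf_{(q_t)}\ \sup_{(k_t)}\ \gamma(k,q). \tag{2}$$

An *orthogonal cycle* is a sequence of period $d$ in which $k_1,\dots,k_d$ and $q_1,\dots,q_d$ are both orthonormal bases. It arises by presenting one-hot tokens in order to two fixed orthogonal projection matrices. The largest growth factor per token among these cycles is

$$\mu_d=\max\ \rho(P_d)^{1/d}, \tag{3}$$

where $\rho$ denotes the spectral radius. Section 3 studies $\Gamma_d$, and Section 4 studies $\mu_d$.

## 3 Recurrent Amplification for Every Query Sequence

### 3.1 Steering the state with the keys

Let $y$ be a unit vector and put $\varepsilon=q^{\mathrm T}k$. Then $R(k,q)y=y+\Delta k$, where

$$\Delta=-\beta\left[(1-\lambda\varepsilon)k^{\mathrm T}y+\lambda q^{\mathrm T}y\right]. \tag{4}$$

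The gain $g=\|y+\Delta k\|$ satisfies $2\Delta k^{\mathrm T}y=g^2-1-\Delta^2$. Multiplying (4) by $2\Delta/\beta$ therefore gives

$$(1-\lambda\varepsilon)(g^2-1)=-2\lambda\Delta\,q^{\mathrm T}y-(h+\lambda\varepsilon)\Delta^2. \tag{5}$$

Conversely, (5) implies (4) when $\Delta\ne0$. We use the converse to prescribe the next state direction.

**Lemma 1 (Steering).** There is an absolute constant $C_0>0$ with the following property. Let $y,y',q$ be unit vectors with $s=\|y'-y\|\le\beta\lambda$, and put $\zeta=|q^{\mathrm T}y|$. Then some unit key satisfies $R(k,q)y=gy'$ with $g>0$ and

$$\log g\ge e^{-C_0\lambda}\lambda s\zeta-\tfrac12e^{C_0\lambda}hs^2. \tag{6}$$

*Proof.* The right side of (4) equals $\mp\beta$ at $k=\pm y$, so it vanishes at some unit key. This settles the case $s=0$.

Suppose $s>0$, and fix a sign $\sigma$ with $\sigma q^{\mathrm T}y=-\zeta$. For $g>0$, set

$$D=\|gy'-y\|=\sqrt{(g-1)^2+gs^2},\qquad k=\sigma(gy'-y)/D,\qquad \Delta=\sigma D.$$

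Then $y+\Delta k=gy'$. By (5), it suffices to solve

$$(1-\lambda\varepsilon)(g^2-1)=2\lambda\zeta D-(h+\lambda\varepsilon)D^2, \tag{7}$$

in which $D$ and $\varepsilon$ depend continuously on $g$. For large $g$, the left side exceeds the right side. At $g=1-s$ we have $D^2=s(1-g^2)$, and $(h+\lambda)s\le2\lambda<1-\lambda$ makes the left side smaller. Hence (7) has a solution $g>1-s$.

If $g\ge1$, then (7) gives $D\le2\lambda/(h-\lambda)\le\frac23$ and $g-1\le\frac43\lambda D$. If $g<1$, then $D^2\le(1+g)s^2$, and (7) gives $1-g\le\frac43(h+\lambda)s^2\le\frac83\lambda s$. In both cases $|g-1|\le\lambda$, and the formula for $D$ yields $D=e^{O(\lambda)}s$.

By the mean value theorem, $\log g=\frac12e^{O(\lambda)}(g^2-1)$. Substituting (7) gives $\log g=e^{O(\lambda)}\lambda s\zeta-\frac12e^{O(\lambda)}hs^2$, which proves (6). □

### 3.2 Paths that follow the queries

Lemma 1 turns the choice of keys into a problem about paths on the sphere. An *$\eta$-path* is a sequence of unit vectors $y_t$ with steps $s_t=\|y_t-y_{t-1}\|\le\eta$. Its reward at time $t$ is

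$$f_t=\eta s_t\,|q_t^{\mathrm T}y_{t-1}|-\tfrac12s_t^2. \tag{8}$$

Let $J_\eta(q)$ be the supremum of $\liminf_T T^{-1}\sum_{t\le T}f_t$ over all $\eta$-paths.

If the queries in a block share a direction, the path can oscillate near it. Otherwise, we use a moving signed average of the queries. The use of a signed sum to correlate with all its summands goes back to Bang's plank argument [12].

We also need the Hanson–Wright inequality [13, Theorem 1.1]. For independent uniform signs $\sigma$, a real matrix $B$, and $u>0$, it states that

$$\mathbb P\left(|\sigma^{\mathrm T}B\sigma-\operatorname{tr}B|>u\right)\le2\exp\left(-c\min\left\{\frac{u^2}{\|B\|_F^2},\frac{u}{\|B\|}\right\}\right), \tag{9}$$

where $c>0$ is absolute.

**Proposition 1 (Reward for arbitrary queries).** For $0<\eta\le\frac14$ and every sequence of unit queries in $\mathbb R^d$,

$$J_\eta(q)\ge\frac{\eta^2}{2d}\left(1-2\eta\sqrt d\right)\qquad\text{and}\qquad J_\eta(q)\ge\left(\frac{27}{32}-o(1)\right)\eta^4. \tag{10}$$

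The term $o(1)$ tends to zero with $\eta$, uniformly in $d$ and in the queries.

*Proof.* Divide time into blocks of $N$ tokens, separated by gaps of $M=\lceil\eta^{-2}\rceil$ tokens. During a gap, any two unit vectors can be joined along a great circle in steps of length at most $\pi/M\le\eta$. The total reward of the gap is at least $-\pi^2/(2M)$. Thus, if every block admits a path with average reward at least $v$, then

$$J_\eta(q)\ge\frac{Nv-\pi^2/(2M)}{N+M}. \tag{11}$$

Fix a block, write $Q=[q_1\ \cdots\ q_N]$, and put $p=\|Q\|^2/N$. Since $QQ^{\mathrm T}$ has trace $N$, we have $p\ge1/d$.

*An oscillating path.* Let $e$ be a leading unit eigenvector of $QQ^{\mathrm T}$ and put $z_t=|q_t^{\mathrm T}e|$, so that $\sum z_t^2=Np$. Start at $e$ and move on a fixed great circle through $e$. At time $t$, take a step of length $s_t=\eta z_t$ toward $e$, possibly passing it. At $e$ itself, take either direction. The path stays within distance $\eta$ of $e$, so

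$$f_t\ge\eta^2z_t(z_t-\eta)-\tfrac12\eta^2z_t^2.$$

By Cauchy–Schwarz, the average reward is at least

$$\tfrac12\eta^2\left(p-2\eta\sqrt p\right). \tag{12}$$

This expression increases for $p\ge\eta^2$. If $\eta\sqrt d<\frac12$, use $p\ge1/d$ and let $N\to\infty$ in (11) to obtain the first bound in (10). Otherwise a constant path gives that bound.

For the second bound, take $N=2\lceil\eta^{-3}\rceil$. When $p\ge9\eta^2$, the value in (12) is at least $\frac32\eta^4$. It remains to treat blocks with $p<9\eta^2$, for which $\|Q\|^2=O(1/\eta)$.

*A moving average.* Put $\kappa=9\eta^2/4$. For $j\in\mathbb Z/N\mathbb Z$, define $\psi_j=\psi_0e^{-\kappa|j|}$, where $|j|$ is the cyclic distance to zero and $\psi_0>0$ is chosen so that $\sum\psi_j^2=1$. Since $\kappa\to0$ and $\kappa N\to\infty$, we have $\psi_0^2=(1+o(1))\kappa$. Define unit vectors in $\mathbb R^N$ by

$$a_t=(\psi_{j-t-1})_{j=1}^N\quad(0\le t\le N),\qquad b_t=\frac{a_t-a_{t-1}}{\nu}\quad(1\le t\le N),$$

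where $\nu=\|a_1-a_0\|$. Adjacent entries of $\psi$ have ratio $e^{\pm\kappa}$. It follows that $\nu=(1+o(1))\kappa$ and that all entries of $a_t$ and $b_t$ are $O(\eta)$. Also, $a_{t-1}^{\mathrm T}b_t=-\nu/2$.

Choose independent uniform signs and define the linear map $X(a)=\sum_j\sigma_ja(j)q_j$. Then $\|X(a)\|^2=\sigma^{\mathrm T}B\sigma$, where $B=\operatorname{Diag}(a)Q^{\mathrm T}Q\operatorname{Diag}(a)$ is positive semidefinite with trace $\|a\|^2$. If $a$ is any of the vectors $a_t$, $b_t$, or $a_{t-1}+b_t$, then

$$\|B\|\le\|Q\|^2\|a\|_\infty^2=O(\eta),\qquad \|B\|_F^2\le\|B\|\operatorname{tr}B=O(\eta).$$

Apply (9) with $u=\eta^{1/3}$ and take a union bound over these $O(\eta^{-3})$ vectors. With probability $1-o(1)$, uniformly in $t$,

$$\|X(a_t)\|=1+o(1),\qquad\|X(b_t)\|=1+o(1),\qquad X(a_{t-1})^{\mathrm T}X(b_t)=o(1). \tag{13}$$

Set $y_t=X(a_t)/\|X(a_t)\|$. Since $X(a_t)=X(a_{t-1})+\nu X(b_t)$, (13) gives $s_t=(1+o(1))\kappa$. This is an $\eta$-path for small $\eta$.

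To estimate the overlaps, consider

$$Z=\sum_{t=1}^N\sigma_tq_t^{\mathrm T}X(a_{t-1})=\sum_{t,j}\sigma_t\sigma_j\psi_{j-t}\,q_t^{\mathrm T}q_j.$$

Its mean is $N\psi_0$. Its variance is at most $2\psi_0^2\|Q^{\mathrm T}Q\|_F^2\le2p(N\psi_0)^2$. By Chebyshev's inequality, some choice of signs satisfies both (13) and $Z\ge(1-o(1))N\sqrt\kappa$. For this choice, $\sum_t|q_t^{\mathrm T}y_{t-1}|\ge(1-o(1))N\sqrt\kappa$. The average reward is therefore at least

$$(1-o(1))\eta\kappa^{3/2}-(1+o(1))\frac{\kappa^2}{2}=\left(\frac{27}{8}-\frac{81}{32}-o(1)\right)\eta^4.$$

Every block thus admits average reward $(\frac{27}{32}-o(1))\eta^4$. Since $M/N=O(\eta)$ and $1/(MN)=O(\eta^5)$, (11) completes the proof. □

### 3.3 The minimax growth exponent

The matching upper bound limits the overlap of a slowly moving state with an orthonormal basis. Its sawtooth weight is a discrete form of Gallagher's argument for the large sieve [14].

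**Theorem 1 (Unavoidable growth).** There are absolute constants $c,C>0$ such that, for all $d\ge2$, $0<\beta\le1$, and $0<\lambda\le\frac14$,

$$\boxed{c\left(\frac{\beta\lambda^2}{d}+\beta^3\lambda^4\right)\le\Gamma_d\le C\left(\frac{\beta\lambda^2}{d}+\beta^3\lambda^4\right).} \tag{14}$$

As $\lambda\to0$, with $\beta$ and $d$ allowed to vary,

$$\Gamma_d\sim\frac{\lambda^2}{2hd}\quad\text{if }\frac{d\lambda^2}{h^2}\to0,\qquad\qquad\Gamma_d\sim\frac{27}{32}\,\frac{\lambda^4}{h^3}\quad\text{if }\frac{d\lambda^2}{h^2}\to\infty. \tag{15}$$

Queries that cycle through an orthonormal basis satisfy all the upper bounds.

*Proof.* For the lower bounds, take $0<\eta\le e^{-2C_0\lambda}\lambda/h$. Then $\eta\le\beta\lambda$, so Lemma 1 realizes any $\eta$-path with gains satisfying $\log g_t\ge he^{C_0\lambda}f_t$. Since $\|P_T\|\ge\prod_{t\le T}g_t$ and $J_\eta(q)\ge0$,

$$\sup_k\gamma(k,q)\ge hJ_\eta(q).$$

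With the largest permitted $\eta$, Proposition 1 gives both lower bounds in (15).

For (14), take $\eta=c_1\lambda/h$ with a sufficiently small absolute constant $c_1$. The second bound in (10) gives $J_\eta(q)\ge\eta^4/2$. If $\eta\sqrt d\le\frac14$, the first gives $J_\eta(q)\ge\eta^2/(4d)$. Otherwise $\eta^2/d<16\eta^4$. In either case $J_\eta(q)$ is at least a constant times $\eta^2/d+\eta^4$, as required.

For the upper bounds, let $q_t=e_j$ whenever $t\equiv j\pmod d$, and let the keys be arbitrary. Take a unit vector $y_0$ with $P_Ty_0\ne0$ and put $y_t=P_ty_0/\|P_ty_0\|$. Let $g_t$ and $\Delta_t$ be the quantities in (4) and (5) for the input $y_{t-1}$, and put $\zeta_t=|q_t^{\mathrm T}y_{t-1}|$. From (5) and $\log g\le(g^2-1)/2$,

$$\log g_t\le\lambda_+|\Delta_t|\zeta_t-\tfrac12h_-\Delta_t^2,\qquad\lambda_+=\frac{\lambda}{1-\lambda},\quad h_-=\frac{h-\lambda}{1+\lambda}. \tag{16}$$

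Let $B_t$ be diagonal with $j$th entry $((t-j)\bmod d)/d$, using residues in $\{0,\dots,d-1\}$. Then

$$0\preceq B_t\preceq I,\qquad B_t-B_{t-1}=I/d-q_tq_t^{\mathrm T}.$$

Let $\phi_t$ be the angle between $y_{t-1}$ and $y_t$. The only possibly nonzero eigenvalues of $y_ty_t^{\mathrm T}-y_{t-1}y_{t-1}^{\mathrm T}$ are $\pm\sin\phi_t$. Moreover, $\sin\phi_t\le|\Delta_t|$, because the line spanned by $y_t$ contains $y_{t-1}+\Delta_tk_t$. Hence

$$y_t^{\mathrm T}B_ty_t-y_{t-1}^{\mathrm T}B_{t-1}y_{t-1}\le|\Delta_t|+\frac1d-\zeta_t^2.$$

Put $s=(T^{-1}\sum_t\Delta_t^2)^{1/2}$. Summing gives $T^{-1}\sum_t\zeta_t^2\le s+1/d+1/T$. By (16) and Cauchy–Schwarz,

$$\frac1T\log\|P_Ty_0\|\le\lambda_+s^{3/2}+\lambda_+s\sqrt{\frac1d+\frac1T}-\frac{h_-}{2}s^2.$$

For $0<\tau<1$, assign a fraction $\tau$ of the last term to the first term and the rest to the second. Maximizing the two parts separately over $s$ gives

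$$\frac1T\log\|P_T\|\le\frac{27\lambda_+^4}{32\tau^3h_-^3}+\frac{\lambda_+^2}{2(1-\tau)h_-}\left(\frac1d+\frac1T\right). \tag{17}$$

Here $\lambda_+=e^{O(\lambda)}\lambda$ and $h_-=e^{O(\lambda)}h$. Let $T\to\infty$. The choice $\tau=\frac12$ proves (14). Taking $\tau$ arbitrarily close to $0$ or to $1$ proves the two upper bounds in (15). □

If the queries are periodic, using the same choices on identical blocks and gaps makes the keys periodic too. The amplifying sequence is then generated by finitely many one-hot tokens and two fixed projections.

## 4 Exact Growth and Stability for Orthogonal Cycles

The keys in Section 3 are unrestricted. We now require both families to be orthonormal. After a change of basis, $k_t=e_t$ and the matrix $W_{tl}=q_t^{\mathrm T}k_l$ is orthogonal. Let $L$ and $U$ be its strictly lower and strictly upper triangular parts. Token $t$ replaces coordinate $x(t)$ by $(1-\beta)x(t)-\beta\lambda\sum_{l\ne t}W_{tl}x(l)$. One period therefore gives

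$$P_d=(I+\beta\lambda L)^{-1}\left[(1-\beta)I-\beta\lambda U\right]=I-\beta(I+\beta\lambda L)^{-1}\left[I+\lambda(L+U)\right]. \tag{18}$$

In particular, $P_dv=zv$ exactly when

$$(z-1+\beta)v+\beta\lambda(zL+U)v=0. \tag{19}$$

Since $L+U$ is $W$ with its diagonal removed, $\|L+U\|\le2$.

### 4.1 An amplifying orthogonal cycle

For $r\ge1$, define

$$F_r(\omega)=\sum_{j=1}^{d-1}(\omega/r)^j,\qquad m_d(r)=\frac1d\sum_{\omega^d=-1}|F_r(\omega)|.$$

**Proposition 2 (Growth at a prescribed rate).** If

$$\beta\lambda\,m_d(r)\ge1+(1-\beta)r^{-d}, \tag{20}$$

then $\mu_d\ge r$. Strict inequality in (20) gives $\mu_d>r$.

*Proof.* For each root of $\omega^d=-1$, put $u(\omega)=-|F_r(\omega)|/F_r(\omega)$, with $u(\omega)=1$ if $F_r(\omega)=0$. Define

$$w_j=\frac1d\sum_{\omega^d=-1}u(\omega)\omega^j,\qquad W_{tl}=w_{t-l}.$$

The matrix $W$ is real because $u(\bar\omega)=\overline{u(\omega)}$. It has the orthogonal eigenvectors $(\omega^t)_t$ with unimodular eigenvalues $u(\omega)$, so it is orthogonal. Take its rows as the queries. By construction,

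$$w_{j-d}=-w_j,\qquad\sum_{j=1}^{d-1}w_jr^{-j}=-m_d(r).$$

The function

$$G(\tau)=1+(1-\beta)\tau^{-d}+\beta\lambda\sum_{j=1}^{d-1}w_j\tau^{-j}$$

satisfies $G(r)\le0$ and tends to one at infinity. It has a root $\tau\ge r$, and $\tau>r$ if (20) is strict. For $v=(\tau^l)_{l=1}^d$ and $z=-\tau^d$,

$$(Lv)_t=\sum_{j=1}^{t-1}w_j\tau^{t-j},\qquad(Uv)_t=z\sum_{j=t}^{d-1}w_j\tau^{t-j}.$$

The left side of (19) is therefore $zG(\tau)v=0$. Thus $\rho(P_d)\ge\tau^d$. □

At $r=1$ we have $F_1(\omega)=(1+\omega)/(1-\omega)$, so $m_d(1)$ equals Mathias's constant [11]

$$c_d=\frac1d\sum_{j=1}^d\left|\cot\frac{(2j-1)\pi}{2d}\right|. \tag{21}$$

Condition (20) becomes $\lambda c_d\ge h$. For even $d$, we have $u(\omega)=i\operatorname{sgn}(\operatorname{Im}\omega)$, and the construction is a discrete Hilbert transform:

$$k_t=e_t,\qquad q_t=-\frac2d\sum_{l:\ t-l\text{ odd}}\frac{e_l}{\sin(\pi(t-l)/d)}. \tag{22}$$

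### 4.2 The limiting growth factor

Our upper bounds use the classical averaging estimate for Hadamard products [11, 15]. If $\omega$ is a random point of the unit circle and $M_{tl}=\mathbb E[F(\omega)\omega^{l-t}]$, then

$$\|M\odot W\|\le\mathbb E|F(\omega)|. \tag{23}$$

Indeed, each matrix $(\omega^{l-t}W_{tl})$ is unitary.

We also use Gauss's formula for the arithmetic–geometric mean and its logarithmic asymptotics [16, Chapter 1]. For $r>1$, they give

$$m(r):=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|r-e^{i\theta}|}=\frac1{\operatorname{agm}(r+1,r-1)}, \tag{24}$$

and $\pi m(r)=\log\frac8{r-1}+o(1)$ as $r\downarrow1$. The function $m$ decreases continuously and strictly from infinity to zero.

**Theorem 2 (Exact limiting growth factor).** As $d\to\infty$, $\mu_d$ converges to the unique $\mu>1$ satisfying

$$\boxed{\operatorname{agm}(\mu+1,\mu-1)=\beta\lambda.} \tag{25}$$

As $\beta\lambda\to0$, we have $\log\mu\sim8e^{-\pi/(\beta\lambda)}$.

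*Proof.* Fix $1<r<\mu$. As $d\to\infty$, $F_r(\omega)$ converges uniformly on the unit circle to $\omega/(r-\omega)$. Hence $m_d(r)\to m(r)>1/(\beta\lambda)$. Proposition 2 gives $\mu_d>r$ for all large $d$.

Now fix $r>\mu$ and let $E=\operatorname{Diag}(r,r^2,\dots,r^d)$. The entries of $E^{-1}LE$ are $r^{l-t}W_{tl}$ for $t>l$ and zero otherwise. Apply (23) with uniform $\omega$ and $F(\omega)=\sum_{j\ge1}(\omega/r)^j$. This gives $\|E^{-1}LE\|\le m(r)<1/(\beta\lambda)$. The Neumann series and (18) yield

$$\|P_d\|\le1+\frac{\beta(1+2\lambda)\,r^d}{1-\beta\lambda m(r)}$$

for every orthogonal cycle. Thus $\limsup_d\mu_d\le r$, and convergence follows. The last assertion follows from $m(\mu)=1/(\beta\lambda)$ and the asymptotics of $m$. □

If only the keys are orthonormal, as in [6], the geometric mean replaces the arithmetic–geometric mean in (25). That is, the limit is $\sqrt{1+\beta^2\lambda^2}$.

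For the lower bound, repeat the proof of Proposition 2 with $w_0=0$ and $(w_1,\dots,w_{d-1})$ the unit vector in the direction of $-(r^{-j})_j$, extended by $w_{j-d}=-w_j$. The queries have unit norm, and $\sum_jw_jr^{-j}\to-(r^2-1)^{-1/2}$ for $r>1$. For the upper bound, each coordinate is updated once in a period. Hence $x_t=P_tx_0$ satisfies $\|x_t\|\le\sqrt{1+\beta^2\lambda^2}\,\|x_{t-1}\|+\|x_0\|$ for $t\le d$.

### 4.3 The critical dimension

The next result shows that no orthogonal cycle loses stability before (22) does.

**Theorem 3 (Exact stability criterion).** If $\lambda c_d>h$, then $\mu_d>1$. If $d$ is even and either $\lambda h\le\frac38$ or $\lambda^2c_d<\frac38$, then

$$\boxed{\mu_d<1\iff\beta\lambda c_d<2-\beta.} \tag{26}$$

*Proof.* Proposition 2 with $r=1$ gives the first assertion and the forward implication in (26). For the converse, suppose $\lambda c_d<h$ and put $H=\min\{h,3/(8\lambda)\}$. Then $H\ge1$, and either hypothesis gives $\lambda c_d<H$. We will show that

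$$\beta\lambda\|zL+U\|<|z-1+\beta|\qquad\text{whenever }|z|=1. \tag{27}$$

This suffices. Replace $W$ by $\tau W$ in (18), with $0\le\tau\le1$. By (19) and (27), no eigenvalue meets the unit circle as $\tau$ varies. At $\tau=0$, all eigenvalues equal $1-\beta$.

At $z=1$, (27) follows from $\|L+U\|\le2$. By conjugation, it remains to take $z=e^{2i\phi}$ with $0<\phi\le\pi/2$. Write

$$\delta=\frac\pi2-\phi,\qquad p=\tan\delta,\qquad b_j=\left(j+\tfrac12\right)\pi,\qquad\theta_j=\frac{b_j-\delta}{d}.$$

Apply (23) with $F(\omega)=\sum_{j=1}^{d-1}\omega^{-j}$ and $\omega^{-1}$ uniform on the points $e^{2i\theta_0},\dots,e^{2i\theta_{d-1}}$. These points are the $d$th roots of $z$. The multiplier $M$ thus equals $z$ below the diagonal, one above it, and zero on it. At the $j$th point, $|F|=|\sin(\phi-\theta_j)|/\sin\theta_j$. Therefore

$$\frac{\|zL+U\|}{\sin\phi}\le\frac1d\sum_{j=0}^{d-1}|\cot\theta_j-p|=S_1+S_2,$$

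where

$$S_1=\frac1d\sum_{j=0}^{d-1}|\cot\theta_j|,\qquad S_2=\frac2d\sum_{j=0}^{d/2-1}(p-\cot\theta_j)_+.$$

The equality holds because exactly the first $d/2$ cotangents are positive.

Pairing the indices $j$ and $d-1-j$ gives

$$S_1-c_d=\frac1d\sum_{j=0}^{d/2-1}\left[\cot\frac{b_j-\delta}{d}+\cot\frac{b_j+\delta}{d}-2\cot\frac{b_j}{d}\right].$$

The function $\cot u-1/u$ is concave on $(0,\pi)$, since its nonzero Taylor coefficients are negative. Replacing $\cot u$ by $1/u$ can therefore only increase each bracket. The partial fraction expansion of the tangent then gives

$$S_1-c_d\le\sum_{j\ge0}\frac{\delta}{b_j}\,\frac{2\delta}{b_j^2-\delta^2}\le\frac{2\delta}{\pi}\tan\delta\le\frac4\pi\left(\sqrt{1+p^2}-1\right).$$

The last step uses $\sqrt{1+p^2}-1=p\tan(\delta/2)$.

For $0\le j<d/2$, we have $\cot\theta_{d/2-1-j}=\tan((b_j+\delta)/d)\ge b_j/d$. The midpoint rule underestimates the integral of a convex function, so

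$$S_2\le\frac2d\sum_{j\ge0}(p-b_j/d)_+\le\frac2\pi\int_0^\infty(p-u)_+\,du=\frac{p^2}{\pi}.$$

Also $S_2\le p$. The ratio of $\min\{p^2/\pi,p\}$ to $\sqrt{1+p^2}-1$ is largest at $p=\pi$, where it equals $(1+\sqrt{1+\pi^2})/\pi$. Since $(5+\sqrt{1+\pi^2})/\pi<\frac83$, we obtain

$$\lambda(S_1+S_2)\le\lambda c_d+\frac{8\lambda}{3}\left(\sqrt{1+p^2}-1\right)<H+\frac{\sqrt{1+p^2}-1}{H}.$$

Because $1\le H\le h$, the last expression satisfies

$$H+\frac{p^2}{H+H\sqrt{1+p^2}}\le H+\frac{p^2}{H+\sqrt{H^2+p^2}}=\sqrt{H^2+p^2}\le\sqrt{h^2+p^2}.$$

Finally, $|z-1+\beta|=\beta\sin\phi\,\sqrt{h^2+p^2}$. This proves (27). □

The token order is essential in (22). Its matrix $W$ is orthogonal and skew-symmetric, so expanding (1) gives

$$\frac1d\sum_{t=1}^dR(k_t,q_t)^{\mathrm T}R(k_t,q_t)=\left(1-\frac{\beta(2-\beta)-\beta^2\lambda^2}{d}\right)I.$$

These tokens contract in mean square under independent uniform sampling, in every dimension. The example in [6] grows under both cyclic and independent sampling.

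## 5 Numerical Results

The values in this section are evaluations of the formulas above and involve no simulation. Splitting $\cot u$ in (21) into $1/u$ and a smooth remainder gives, for even $d$,

$$c_d=\frac2\pi\left(\log\frac{4d}{\pi}+\gamma_{\mathrm E}\right)+O(d^{-2}),$$

where $\gamma_{\mathrm E}$ is Euler's constant. For fixed $\beta$ and $\lambda\to0$, the critical dimension is therefore asymptotic to $\frac\pi4\exp(\frac{\pi h}{2\lambda}-\gamma_{\mathrm E})$. The hypotheses of Theorem 3 cover every even dimension when $\beta\ge0.8$. They also cover all gates and strengths for even $d\le5{,}000$, where $c_d<6$.

Table 1. Limiting growth exponents and critical dimensions for sequences of period $d$

| $\beta$ | $\lambda$ | Exponent with orthonormal keys | Exponent with orthonormal keys and queries | Least even $d$ with $\mu_d>1$ |
|---|---|---|---|---|
| 1 | 0.25 | $3.0\times10^{-2}$ | $2.8\times10^{-5}$ | 238 |
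| 0.8 | 0.24 | $1.8\times10^{-2}$ | $6.3\times10^{-7}$ | 8,094 |
| 0.8 | 0.125 | $5.0\times10^{-3}$ | $1.8\times10^{-13}$ | about $6.8\times10^{7}$ |

The second row uses the gate and strength of the stress test in [6]. The first row rests on $c_{236}\approx3.9996$ and $c_{238}\approx4.0050$. Replacing $W$ by $W\oplus1$ only adds the eigenvalue $1-\beta$ to the period product, so stability passes to smaller dimensions. Every orthogonal cycle with $d\le236$ is thus stable throughout the parameter range. For $d=238$, the cycle (22) amplifies when $\alpha$, $\beta$, and $\lambda$ are sufficiently close to their upper limits. The threshold lies between the common head dimensions 128 and 256.

## 6 Discussion and Conclusion

Query alignment affects the rate of amplification, but amplification does not require it. For weak correction, the one-step test of [6] certifies all inputs once $\log(1/\alpha)$ reaches about $\lambda^2/(2h)$. By Theorem 1, the best query sequence lowers the necessary forgetting by a factor of order $\min\{d,h^2/\lambda^2\}$. No condition on the queries alone can do better, and widening the head beyond $d\approx h^2/\lambda^2$ gains only a constant factor. Making the keys orthonormal as well leaves an exponentially small positive exponent in high dimension.

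These are worst-case statements for scalar gates, and they do not estimate how often trained models meet such inputs. The keys in Theorem 1 depend on later queries. Some such dependence is necessary. If the queries are independent and uniform on the sphere, and each key depends only on the queries seen so far, then (16) bounds the expected logarithmic gain of a fixed initial vector by $O(\beta\lambda^2/d)$ per token.

We have not determined the sharp constant in Theorem 1 when $d\lambda^2/h^2$ tends to a positive finite limit. The exact criterion outside the hypotheses of Theorem 3 also remains open.
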